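# LOCAL STRUCTURE OF OPTIMIZERS IN NONLINEAR PROGRAMMING: A MIN–MAX CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson showed that a nondegenerate minimizer of a smooth program over a polyhedron is Lipschitzian and B-differentiable in the parameter, if it satisfies a strong second-order condition. We determine which functions arise in this way. For finitely many parameters and $C^{r+1}$ data, $r\ge1$, the blocks of coordinates of such minimizers are locally exactly the finite min–max combinations of $C^r$ functions. The same class results from all solutions of smooth variational conditions over polyhedra, degenerate or not, that are Lipschitz stable under canonical perturbations. For $r\ge 2$ this class is strictly smaller than that of piecewise $C^r$ functions. Indeed, for each integer $r\ge2$ we exhibit a continuous piecewise polynomial that arises from $C^r$ data but not from $C^{r+1}$ data.

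Key words: Nonlinear programming, sensitivity analysis, nondegeneracy, piecewise smooth functions.

AMS Subject Classification: 90C31, 90C30, 14P10.

**1. Introduction.** We consider the problem

$$\text{minimize}_x\ f(x,p)\quad\text{subject to}\quad h(x,p)=0,\quad x\in C, \tag{1.1}$$

where $C\subset\mathbb R^n$ is a polyhedral convex set, $h$ takes values in $\mathbb R^m$, and $p$ varies near $p_0\in\mathbb R^k$. The functions $f$ and $h$ are of class $C^{r+1}$. Here $r$ is a positive integer, $\infty$, or $\omega$ (real analytic), with $r+1=r$ in the last two cases. All of our statements are local.

Let $x_0$ be a local minimizer for $p=p_0$. Write $T$ for the tangent cone to $C$ at $x_0$, and put $D=h_x(x_0,p_0)$. We say that $x_0$ satisfies *Robinson's conditions* if:

(R1) $D$ maps the lineality space of $T$ onto $\mathbb R^m$ (nondegeneracy);

(R2) the Hessian of the Lagrangian is positive definite on the span of the critical cone $\{u\in T\mid Du=0,\ f_x(x_0,p_0)u=0\}$.

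Under these conditions Robinson [17, Ths. 3.3, 3.5] proved that (1.1) has a locally unique minimizer $X(p)$, which is Lipschitzian and B-differentiable. The sharpest general description known to us is that $X$ is *piecewise $C^r$*, that is, a continuous selection from finitely many $C^r$ functions. See [9], [14], [18] and the survey [13]. This leaves open whether optimizers have any further structure, and so whether the sensitivity theory is complete.

We answer that question in terms of the following class.

DEFINITION 1.1: A map defined near $p_0$ is *min–max of class $C^r$* if near $p_0$ each of its coordinates has the form $\min_i\max_j g_{ij}(p)$, with finitely many $C^r$ functions $g_{ij}$. A *block* of a vector function is a list of some of its coordinates.

Our main result, Theorem 3.2, is that the blocks of optimizers satisfying Robinson's conditions are exactly the min–max maps of class $C^r$. It includes a converse to Robinson's theorem. Suppose a stationary point is locally unique and Lipschitzian in $p$ and the canonical perturbations. It may be degenerate, or a saddle point, or the solution of a nonsymmetric variational inequality. It is nevertheless a block of the minimizer of a strongly convex function subject only to sign constraints.

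Min–max maps are piecewise smooth, but Theorem 4.2 shows that the converse fails for every $r\ge2$. Thus optimizers do have structure beyond piecewise smoothness.

Min–max representations are classical for piecewise affine functions, and for piecewise smooth functions whose active gradients are affinely independent [2], [18]. Min–max maps coincide with the maps built from smooth operations and absolute values, studied by Griewank [4]. On the inverse side, continuous functions have been realized by parametric convex programs [1], and piecewise affine functions by linear and quadratic programs [5]. Those results do not characterize the optimizers of smooth nondegenerate programs.

Section 4 is related to the Pierce–Birkhoff conjecture, that every continuous piecewise polynomial is a min–max of polynomials. Mahé [11] proved it in two variables, and our function $F_2$ violates it in fifteen. We recall a recent announcement of a piecewise quadratic counterexample, which we believe is due to Lai, Lim and Ren, but we have not been able to check it. That recollection suggested looking among homogeneous quadratic functions, and we claim no priority for the failure of the conjecture. What we need, and prove in full, is an obstruction to $C^r$ representations at each order $r\ge2$.

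Section 2 derives a min–max formula for stable solutions. Section 3 proves the converse and the characterization. Section 4 constructs the piecewise polynomials, and a convex program whose degeneracy cannot be removed using $C^3$ data. The Appendix gives the calculus of min–max maps.

**2. A formula for stable solutions.** In this section we assume neither (R1) nor (R2). Let $G(x,p)\in\mathbb R^n$ be of class $C^r$, and consider the variational condition

$$a\in G(x,p)+h_x(x,p)^*\lambda+N_C(x),\qquad h(x,p)=b, \tag{2.1}$$

where $N_C$ is the normal cone. We call $x$ a *solution* if (2.1) holds for some $\lambda$. For $G=f_x$, the solutions are the stationary points of (1.1) under the canonical perturbations $a$ and $b$.

DEFINITION 2.1: A solution $x_0$ for $(p,a,b)=(p_0,0,0)$ is *Lipschitz stable* if there are open neighborhoods $V$ of $(p_0,0,0)$ and $W$ of $x_0$ such that, for each $(p,a,b)\in V$, there is exactly one solution $\tilde X(p,a,b)$ in $W$, and $\tilde X$ is Lipschitzian. We then put $X(p)=\tilde X(p,0,0)$.

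This is the property studied by Klatte and Kummer [8]. It does not require unique multipliers.

Translate so that $x_0=0$, and shrink the neighborhoods so that $C$ and $T$ agree in $W$. For a face $\Phi$ of $T$, let $L_\Phi$ be its span and $P_\Phi$ the orthogonal projector on $L_\Phi$. Put $N_\Phi=T^\circ\cap L_\Phi^\perp$. We use the following standard facts about polyhedral cones.

(i) $\Phi=T\cap L_\Phi$, and $N_\Phi$ spans $L_\Phi^\perp$.

(ii) $N_T(x)\supset N_\Phi$ for $x\in\Phi$, with equality for $x\in\operatorname{ri}\Phi$.

(iii) A vector $\nu\in T^\circ$ lies in $\operatorname{ri}N_\Phi$ if and only if $T\cap\nu^\perp=\Phi$.

(iv) If $x\in T$, then $N_T(x')\subset N_T(x)$ for all $x'\in T$ sufficiently near $x$.

With each face we associate the square system

$$P_\Phi[G(x,p)+h_x(x,p)^*\lambda]=0,\quad h(x,p)=0,\qquad (x,\lambda)\in L_\Phi\times\mathbb R^m. \tag{2.2}$$

Fix finite sets of generators $\{t_l\}$ of $T$ and $\{n_j\}$ of $T^\circ$.

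THEOREM 2.2: *Let $G$ be $C^r$, let $h$ be $C^{r+1}$, and let $x_0=0$ be Lipschitz stable. There are a family $\mathcal F$ of faces of $T$, $C^r$ solutions $(x_\Phi(p),\lambda_\Phi(p))$ of (2.2) for $\Phi\in\mathcal F$, and a constant $K$, such that near $p_0$*

$$X_i(p)=\min_{\Phi\in\mathcal F}\,\big[x_\Phi(p)_i+K\rho_\Phi(p)\big],\qquad i=1,\dots,n. \tag{2.3}$$

*Here*

$$\nu_\Phi(p)=-G(x_\Phi(p),p)-h_x(x_\Phi(p),p)^*\lambda_\Phi(p),$$

$$\rho_\Phi(p)=\max_{j,l}\{0,\ \langle n_j,x_\Phi(p)\rangle,\ \langle t_l,\nu_\Phi(p)\rangle\}.$$

*In particular, $X$ is min–max of class $C^r$.*

PROOF: Let $\kappa$ be a Lipschitz constant for $\tilde X$. Given $p$ and a triple $(x,\lambda,\nu)$ with $x\in\Phi$ and $\nu\in N_\Phi$, define its *residual* by

$$a=G(x,p)+h_x(x,p)^*\lambda+\nu,\qquad b=h(x,p).$$

By (ii) and uniqueness,

$$\tilde X(p,a,b)=x\quad\text{whenever }x\in W\text{ and }(p,a,b)\in V. \tag{2.4}$$

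*Step 1: the multipliers are bounded.* For $\beta\in\mathbb R^m$, the vectors $t^{-1}\tilde X(p_0,0,t\beta)$ are bounded as $t\downarrow0$. Any cluster point $u$ satisfies $u\in T$ and $Du=\beta$. Thus $DT=\mathbb R^m$.

If the multipliers at $X(p)$ were unbounded as $p\to p_0$, normalizing them would give $\mu\ne0$ with $-D^*\mu\in T^\circ$. This contradicts $DT=\mathbb R^m$.

*Step 2: choice of the faces.* For $p$ near $p_0$ the multipliers at $X(p)$ form a nonempty compact polyhedron. Choose an extreme point $\lambda(p)$, and put

$$\nu(p)=-G(X(p),p)-h_x(X(p),p)^*\lambda(p),\qquad \Phi(p)=T\cap\nu(p)^\perp.$$

Write $\Phi=\Phi(p)$. Then $X(p)\in\Phi$ and $\nu(p)\in\operatorname{ri}N_\Phi$. Moreover,

$$h_x(X(p),p)L_\Phi=\mathbb R^m. \tag{2.5}$$

Otherwise some $\mu\neq0$ has $h_x(X(p),p)^*\mu\in L_\Phi^\perp$. By (i) and (ii), both $\lambda(p)\pm t\mu$ are then multipliers for small $t$, contrary to extremality.

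Let $\mathcal F$ consist of the faces $\Phi$ for which $p_0$ is in the closure of $\{p\mid\Phi(p)=\Phi\}$. There are finitely many faces, so $\Phi(p)\in\mathcal F$ for all $p$ near $p_0$. Fix $\Phi\in\mathcal F$.

*Step 3: $DL_\Phi=\mathbb R^m$.* Take $p$ near $p_0$ with $\Phi(p)=\Phi$. Choose $x\in\operatorname{ri}\Phi$ so near $X(p)$ that (2.5) persists at $x$ and (2.4) applies to the residual $(a,b)$ of $(x,\lambda(p),\nu(p))$.

Given $\beta\in\mathbb R^m$, put $x_t=\tilde X(p,a,b+t\beta)$ for small $t>0$. Let $\lambda_t$ be a multiplier for $x_t$, with normal vector $\nu_t\in N_T(x_t)$. By (iv) and (ii), $\nu_t\in N_\Phi$, so

$$P_\Phi h_x(x_t,p)^*\lambda_t=P_\Phi[a-G(x_t,p)].$$

Since $P_\Phi h_x(x,p)^*$ is injective, $\lambda_t\to\lambda(p)$, and hence $\nu_t\to\nu(p)$. For small $t$ we therefore have $\nu_t\in\operatorname{ri}N_\Phi$, and (iii) gives $x_t\in\Phi$.

A cluster point $u$ of $(x_t-x)/t$ now satisfies

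$$u\in L_\Phi,\qquad \|u\|\le\kappa\|\beta\|,\qquad h_x(x,p)u=\beta.$$

The bound does not depend on $x$ or $p$. Letting $(x,p)\to(0,p_0)$ gives $\beta\in DL_\Phi$.

Thus $P_\Phi D^*$ is injective. By Step 1, as $p\to p_0$ with $\Phi(p)=\Phi$, the vector $\lambda(p)$ converges to the unique $\bar\lambda$ with $P_\Phi[G(0,p_0)+D^*\bar\lambda]=0$. Correspondingly, $\nu(p)$ converges to some $\bar\nu\in N_\Phi$.

*Step 4: (2.2) is nonsingular at $(0,\bar\lambda,p_0)$.* Let $H$ be the $x$-derivative of $G+h_x^*\bar\lambda$ at $(0,p_0)$. Suppose that $u\in L_\Phi$, $Du=0$, and

$$w:=-(Hu+D^*\mu)\in L_\Phi^\perp.$$

Take $x\in\operatorname{ri}\Phi$ near $0$ and $\nu\in\operatorname{ri}N_\Phi$ near $\bar\nu$. For small $t$, (2.4) applies at $p_0$ to the triple $(x+tu,\bar\lambda+t\mu,\nu+tw)$. Denoting its residual by $(a(t),b(t))$, we obtain

$$\|u\|\le\kappa\|(a'(0),b'(0))\|.$$

As $x\to0$, the vector $(a'(0),b'(0))$ tends to $(Hu+D^*\mu+w,Du)=0$. Hence $u=0$, and then $\mu=0$ by Step 3.

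The implicit-function theorem now gives a $C^r$ solution $(x_\Phi(p),\lambda_\Phi(p))$ of (2.2), unique near $(0,\bar\lambda)$. Note that $\rho_\Phi(p_0)=0$.

*Step 5: the formula.* We have $x_\Phi(p)\in L_\Phi$ and $\nu_\Phi(p)\in L_\Phi^\perp$. Hoffman's theorem [6] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. It therefore gives $x\in\Phi$ and $\nu\in N_\Phi$ within $O(\rho_\Phi(p))$ of $x_\Phi(p)$ and $\nu_\Phi(p)$.

The residual of $(x,\lambda_\Phi(p),\nu)$ is then $O(\rho_\Phi(p))$, and by (2.4) so is $x-X(p)$. Thus, for some $K$,

$$\|X(p)-x_\Phi(p)\|\le K\rho_\Phi(p)\qquad(\Phi\in\mathcal F,\ p\text{ near }p_0).$$

Every term on the right of (2.3) is therefore at least $X_i(p)$.

For $\Phi=\Phi(p)$, the pair $(X(p),\lambda(p))$ solves (2.2) and is near $(0,\bar\lambda)$. So it equals $(x_\Phi(p),\lambda_\Phi(p))$, and $\rho_\Phi(p)=0$. That term equals $X_i(p)$, which completes the proof. ∎

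We next record three situations to which the theorem applies.

*Example I: Robinson's conditions.* Assume (R1) and (R2). Apply [17, Th. 3.3] to the objective $f-\langle a,x\rangle$ and the constraint $h=b$, with parameter $(p,a,b)$. This gives a Lipschitzian local minimizer. It solves (2.1) with $G=f_x$, because nondegeneracy persists near $x_0$.

We check that there is no other nearby solution. The change of variables in [17, §1] takes such a solution to a stationary point $y$, near $0$, of a reduced objective $\phi$ on the cone $T\cap\ker D$. Thus $\phi_y(y)$ is nonnegative on this cone and orthogonal to $y$. By continuity, it is positive on each of the finitely many generators lying outside the critical cone. Hence $y$ lies in the critical cone. There $\phi$ is strongly convex near $0$, by (R2), so $y$ is unique. Therefore $x_0$ is Lipschitz stable.

*Example II: Strong regularity.* When $m=0$, a strongly regular solution of $0\in G(x,p)+N_C(x)$ is Lipschitz stable [15, Th. 2.1, Cor. 2.2]. No symmetry or monotonicity is needed.

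*Example III: Constant rank.* Consider a program with equality and inequality constraints. Assume the Mangasarian–Fromovitz condition, the constant rank condition, and the strong second-order sufficient condition for every multiplier. Then its stationary point is locally unique and Lipschitzian in the parameters [9], [14]. After slack variables are introduced, $(a,b)$ changes only the objective and the right-hand sides. The same hypotheses therefore hold with parameter $(p,a,b)$, and the solution is Lipschitz stable.

**3. Realization of min–max maps as optimizers.** We now show that nothing beyond the min–max form can be asserted about a block of an optimizer. We first realize a smooth function, with a gain of one derivative in the objective.

LEMMA 3.1: *Let $g$ be a $C^r$ map from a neighborhood of $p_0$ to $\mathbb R^N$. Near $(p_0,g(p_0))$ there is a $C^{r+1}$ function $\phi_0(u,v)$ with positive definite Hessian such that $\nabla\phi_0(p,g(p))=(p,0)$ for $p$ near $p_0$.*

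PROOF: We need $C^{r+1}$ functions $E_i(p,t)$ with $E_i(p,0)=0$ and $\partial_tE_i(p,0)=g_i(p)$. If $r=\infty$ or $\omega$, take $E_i=tg_i(p)$.

For finite $r$ we use a standard device (cf. [7, §1.3]). Let $\eta\in C_c^\infty(\mathbb R^k)$ have integral one, and put $E_i(p,t)=t\int g_i(p+ty)\eta(y)\,dy$. Integration by parts gives

$$\nabla_pE_i=-\int g_i(p+ty)\nabla\eta(y)\,dy,\qquad \partial_tE_i=\int g_i(p+ty)\,[\eta-\operatorname{div}(y\eta)](y)\,dy.$$

Both expressions are $C^r$, so $E_i$ is as required.

Now put

$$e(p,q)=\tfrac12\|p\|^2+\sum_iE_i(p,q_i)+\tfrac K2\|q\|^2.$$

Then $\nabla e(p,0)=(p,g(p))$. The $pp$-block of the Hessian at $(p_0,0)$ is the identity, so this Hessian is positive definite for large $K$. Let $\phi_0$ be the local Legendre transform of $e$. Its gradient is the $C^r$ local inverse of $\nabla e$, and all the assertions follow. ∎

THEOREM 3.2: *Let $r\in\{1,2,\dots,\infty,\omega\}$. For a map $Y$ defined near $p_0\in\mathbb R^k$, the following local properties are equivalent.*

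*a. $Y$ is min–max of class $C^r$.*

*b. $Y(p)$ is a block of the local minimizer of $\phi(x)-\langle p,u\rangle$ on a set $\mathbb R^s\times\mathbb R^t_+$. Here $u$ is a block of $x$, and $\phi$ is a $C^{r+1}$ function, independent of $p$, with positive definite Hessian.*

*c. $Y$ is a block of the optimizer of a problem (1.1) with $C^{r+1}$ data that satisfies Robinson's conditions.*

*d. $Y$ is a block of a Lipschitz stable solution $X(p)$ of a condition (2.1), with $G$ of class $C^r$ and $h$ of class $C^{r+1}$.*

PROOF: The problem in (b) satisfies (R1) and (R2), with $m=0$, so (b) implies (c). Example I shows that (c) implies (d), and Theorem 2.2 that (d) implies (a).

Assume (a), and list the smooth functions occurring in $Y$ as $g=(g_1,\dots,g_N)$. We have $\max\{\alpha,\beta\}=\beta+(\alpha-\beta)_+$ and $\min\{\alpha,\beta\}=\alpha-(\alpha-\beta)_+$. Hence $Y$ can be computed by a finite recursion

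$$v=g(p),\qquad z_j=\big(s_j(v,z_1,\dots,z_{j-1})\big)_+\quad(1\le j\le l),\qquad Y(p)=A(v,z), \tag{3.1}$$

in which $A$ and the $s_j$ are linear.

Treat $v$ and $z$ as independent variables, introduce further variables $w_j$, and put

$$Q_j=(z_j-w_j-s_j)^2+2z_jw_j=(z_j-s_j)^2+(w_j+s_j)^2-s_j^2. \tag{3.2}$$

Merit functions of this general kind are familiar for complementarity problems [3]. For $z_j,w_j\ge0$, the first expression shows that $Q_j\ge0$. Equality holds exactly when $z_j=(s_j)_+$ and $w_j=(-s_j)_+$.

Starting with $\phi_0$ from Lemma 3.1, define $\phi_j=\phi_{j-1}+\varepsilon_jQ_j$. Suppose $\phi_{j-1}$ has positive definite Hessian in its own variables at $(u,v)=(p_0,g(p_0))$. Since $s_j$ involves only those variables, the same is true of $\phi_{j-1}-\varepsilon_js_j^2$ for small $\varepsilon_j>0$. The second expression in (3.2) then shows that $\phi_j$ has positive definite Hessian in the enlarged set of variables. By induction, the same holds for

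$$\phi(u,v,\xi,z,w)=\phi_0(u,v)+\sum_{j=1}^l\varepsilon_jQ_j+\|\xi-A(v,z)\|^2.$$

Now minimize $\phi-\langle p,u\rangle$ subject to $z,w\ge0$, with $(u,v)$ in a small ball about $(p_0,g(p_0))$. By Lemma 3.1, $\phi_0-\langle p,u\rangle$ is least exactly at $(u,v)=(p,g(p))$. The remaining terms are nonnegative. For each $v$ they all vanish at exactly one $(\xi,z,w)$, determined by the recursion. Hence the unique minimizer has $\xi=Y(p)$, which proves (b). ∎

COROLLARY 3.3: *Let $G$ be $C^r$ and $h$ be $C^{r+1}$. Suppose that (2.1) has exactly one solution $\tilde X(p,a,b)$ in a neighborhood of $x_0$ for each $(p,a,b)$ near $(p_0,0,0)$, with $\tilde X(p_0,0,0)=x_0$. Then $\tilde X$ is Lipschitzian near that point if and only if it is locally a block of the optimizer of a $C^{r+1}$ program satisfying Robinson's conditions.*

PROOF: Such optimizers are Lipschitzian by [17, Th. 3.3]. Conversely, regard $(p,a,b)$ as the parameter. New canonical perturbations simply add to $a$ and $b$, so a Lipschitzian $\tilde X$ satisfies (d) of Theorem 3.2. ∎

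The theorem also settles the form of higher-order sensitivity expansions. Let $j\le r$ be a positive integer. Replacing each smooth function in (2.3) by its Taylor polynomial of degree $j$ changes the result by $o(\|p-p_0\|^j)$. Thus the $j$th-order expansion is a min–max of polynomials, and every such min–max occurs for some block.

By Proposition A.1, every continuous, positively homogeneous, piecewise linear map is therefore the B-derivative of such a block. The next section shows that the analogous statement fails at every higher order.

**4. Piecewise polynomials that are not optimizers.** Fix an integer $r\ge2$, and put $d=r+1$. We take the parameter to be a $(2d-1)\times d$ matrix, with the Frobenius norm, and $p_0=0$. Write

$$p=\begin{bmatrix}U\\ Z\end{bmatrix},\qquad J=\begin{bmatrix}I_d&0\\0&-I_{d-1}\end{bmatrix},\qquad M(p)=p^TJp=U^TU-Z^TZ,$$

where $U$ is $d\times d$. Define

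$$\delta(p)=\det U,\qquad \gamma(p)=\min_i\Big(M_{ii}-\sum_{j\ne i}|M_{ij}|\Big).$$

Thus $\gamma$ is the minimum of finitely many quadratic forms. Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $U$. Since $U^TU-M$ is positive semidefinite, Gershgorin's theorem gives

$$\sigma_d^2\ge\gamma(p). \tag{4.1}$$

Let $c(\varepsilon)$ be the parameter with

$$U=\operatorname{diag}(\sqrt{1+\varepsilon^2},\dots,\sqrt{1+\varepsilon^2},\varepsilon),\qquad Z=[\,I_{d-1}\ \ 0\,].$$

Then $M(c(\varepsilon))=\varepsilon^2I$. We also need the piecewise linear cutoff

$$\chi(p)=\big(p_{11}-2d\,\|p-p_{11}c(0)\|_\infty\big)_+,$$

where $\|\cdot\|_\infty$ is the largest absolute value of an entry. With the convention $\chi^0=1$, define

$$F_r(p)=\begin{cases}\chi(p)^{r-2}\,\gamma(p)_+&\text{if }\delta(p)\ge0,\\ 0&\text{if }\delta(p)\le0.\end{cases} \tag{4.2}$$

By (4.1), the two expressions agree when $\delta(p)=0$. Hence $F_r$ is a continuous selection of finitely many polynomials. It is positively homogeneous of degree $r$.

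The choice in (4.2) is made by a polynomial of degree $r+1$. We shall show that, along typical curves of a certain family, polynomials of lower degree cannot detect this choice.

Let $\Gamma$ be the set of pairs $(R,A)$, where $R$ lies in the identity component of $\{R\mid R^TJR=J\}$ and $A$ is a $d\times d$ matrix with positive determinant. This is a connected analytic manifold. For a polynomial $P$, expand $P(Rc(\varepsilon)A)$ in powers of $\varepsilon$. The *order* of $P$ is the least exponent whose coefficient does not vanish identically on $\Gamma$, or $\infty$ if there is none.

LEMMA 4.1: *A polynomial of degree less than $d$ has even or infinite order.*

PROOF: We begin with a local form of Witt's theorem. Let $V(\varepsilon)$ be a continuous matrix function with $V(0)$ of full column rank, and suppose $V(\varepsilon)^TJV(\varepsilon)$ is even in $\varepsilon$. We claim that there are matrices $R_\varepsilon\to I$ with

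$$R_\varepsilon^TJR_\varepsilon=J,\qquad R_\varepsilon V(\varepsilon)=V(-\varepsilon). \tag{4.3}$$

Put $S=\frac12[V(-\varepsilon)+V(\varepsilon)]$ and $E=\frac12J[V(-\varepsilon)-V(\varepsilon)]$. The evenness assumption says that $E^TS$ is skew-symmetric. For small $\varepsilon$, let $S^+=(S^TS)^{-1}S^T$ and

$$\Omega=ES^+-(ES^+)^T+(S^+)^TE^TSS^+.$$

Then $\Omega$ is skew-symmetric, $\Omega S=E$, and $\Omega\to0$. With $B=J\Omega$ we have

$$B^TJ+JB=0,\qquad (I-B)S=V(\varepsilon),\qquad (I+B)S=V(-\varepsilon).$$

So $R_\varepsilon=(I+B)(I-B)^{-1}$ satisfies (4.3).

Now suppose $P$ has degree less than $d$ and odd order $e$. Write $P=\sum_\alpha P_\alpha$, where $P_\alpha$ is homogeneous of degree $\alpha_j$ in the $j$th column of $p$. The set $\Gamma$ is invariant under positive scaling of the columns of $A$. Therefore each $P_\alpha$ has order at least $e$, and

$$P_\alpha(Rc(\varepsilon)A)=\varepsilon^e\,\Psi_\alpha(R,A,\varepsilon)$$

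with $\Psi_\alpha$ analytic.

Since $\sum_j\alpha_j<d$, the polynomial $P_\alpha$ is independent of some column, say the $j$th. Let $V(\varepsilon)$ be $c(\varepsilon)A$ with that column deleted. The kernel of $c(0)A$ is spanned by the last column of $A^{-1}$. Hence $V(0)$ has full column rank whenever $(A^{-1})_{jd}\neq0$, which holds for a dense set of $A$. Also $V(\varepsilon)^TJV(\varepsilon)$ is a submatrix of $\varepsilon^2A^TA$, so it is even.

For such $A$, (4.3) gives

$$(-\varepsilon)^e\,\Psi_\alpha(R,A,-\varepsilon)=\varepsilon^e\,\Psi_\alpha(RR_\varepsilon,A,\varepsilon).$$

Divide by $\varepsilon^e$ and let $\varepsilon\to0$. As $e$ is odd, we obtain $\Psi_\alpha(R,A,0)=0$. By density this holds throughout $\Gamma$. Summing over $\alpha$ contradicts the definition of $e$. ∎

THEOREM 4.2: *For each integer $r\ge2$, the function $F_r$ is min–max of class $C^{r-1}$ near $0$. No min–max function of class $C^r$ equals $F_r(p)+o(\|p\|^r)$.*

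*Consequently $F_r$ is a coordinate of an optimizer satisfying Robinson's conditions with $C^r$ data. It is not a coordinate of such an optimizer with $C^{r+1}$ data, in any number of variables, even up to $o(\|p\|^r)$.*

PROOF: We first show that $\sigma_{d-2}\ge c_0\|p\|$ wherever $\chi^{r-2}\gamma_+>0$, for a constant $c_0>0$.

If $r=2$, then $\gamma>0$ implies $\operatorname{tr}M>0$. Hence $\|p\|^2\le2\|U\|^2\le6\sigma_1^2$, and $c_0=1/\sqrt6$ will do.

If $r>2$, then $\chi>0$ implies that $p_{11}>0$ and that each entry of $p/p_{11}-c(0)$ is less than $1/(2d)$ in absolute value. Thus $\sigma_{d-1}\ge p_{11}/2$, while $\|p\|/p_{11}$ is bounded.

In either case, (4.1) gives on this set

$$|\delta(p)|\ge\sigma_{d-2}^{\,d-2}\sigma_d^2\ge(c_0\|p\|)^{r-1}\gamma(p). \tag{4.4}$$

Since $\chi\le\|p\|$, it follows that

$$F_r=\max\big\{0,\ \min\{\chi^{r-2}\gamma_+,\ c_0^{1-r}\delta/\|p\|\}\big\}.$$

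The function $\delta/\|p\|$, extended by zero at the origin, is homogeneous of degree $r$ and smooth elsewhere. So it is $C^{r-1}$, and Proposition A.1 gives the first assertion.

Suppose next that $F_r=\min_i\max_jg_{ij}+o(\|p\|^r)$, with $g_{ij}$ of class $C^r$. Let $g$ be one of these functions, and let $P_0,\dots,P_r$ be its homogeneous Taylor terms at $0$. The limit

$$\hat g(p)=\lim_{t\downarrow0}t^{-r}g(tp)$$

exists in $[-\infty,\infty]$. If one of $P_0(p),\dots,P_{r-1}(p)$ is nonzero, the limit is infinite and has the sign of the first such term. Otherwise it equals $P_r(p)$. By homogeneity,

$$F_r(p)=\min_i\max_j\hat g_{ij}(p)\quad\text{for all }p. \tag{4.5}$$

Only finitely many Taylor terms occur, all of degree less than $d$. The leading coefficient of each term of finite order is a nonzero analytic function on $\Gamma$. Choose $(R,A)$ near $(I,I)$ at which none of these coefficients vanishes, and put $p(\varepsilon)=Rc(\varepsilon)A$.

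By Lemma 4.1, each Taylor term either vanishes along this curve or is asymptotic to a nonzero multiple of an even power of $\varepsilon$. Hence every $\varepsilon^{-2}\hat g_{ij}(p(\varepsilon))$ has a *two-sided* limit in $[-\infty,\infty]$ as $\varepsilon\to0$. By (4.5), so does $\varepsilon^{-2}F_r(p(\varepsilon))$.

On the other hand, $M(p(\varepsilon))=\varepsilon^2A^TA$. For fixed $\varepsilon\ne0$ this is positive definite throughout $\Gamma$, so $\delta(Rc(\varepsilon)A)$ never vanishes. By connectedness it has the sign it has at $(I,I)$, which is the sign of $\varepsilon$.

Since $(R,A)$ is near $(I,I)$, we also have $\chi(p(0))>0$ and $\gamma(p(\varepsilon))=\gamma_0\varepsilon^2$ with $\gamma_0>0$. Thus $\varepsilon^{-2}F_r(p(\varepsilon))$ vanishes for $\varepsilon<0$ and has a positive limit as $\varepsilon\downarrow0$. This contradiction proves the second assertion. The remaining ones follow from Theorem 3.2. ∎

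Example III and Theorem 3.2 show that, under the hypotheses of that example, degeneracy can always be removed by passing to a program with more variables. This is false without constant rank, even when the optimizer is piecewise polynomial. The next construction uses nearly parallel constraints, as does Robinson's non-Lipschitzian example in [16].

Take $r=2$, so that $k=15$, and write $\gamma=\min_{1\le i\le12}q_i$ with quadratic forms $q_i$. Consider, for $x\in\mathbb R^3$,

$$\begin{aligned}\text{minimize}\quad&\tfrac12\|x\|^2+x_2+x_3\\ \text{subject to}\quad&x\ge0,\quad x_2\ge\delta(p)-\|p\|^2x_1,\\ &x_3\ge x_1-q_i(p)\quad(1\le i\le12).\end{aligned} \tag{4.6}$$

PROPOSITION 4.3: *The strongly convex program (4.6) satisfies Slater's condition. For $\|p\|\le1/3$ its optimizer is a continuous piecewise polynomial, with first coordinate $F_2(p)$. Near $0$, this optimizer is not a block of any optimizer satisfying Robinson's conditions with $C^3$ data.*

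PROOF: Taking $x_1=1$ and $x_2,x_3$ large gives a strictly feasible point.

Put $\theta=\|p\|^2$ and $\beta(t)=t+t^2/2$. For fixed $x_1=s\ge0$, the best choices are $x_2=(\delta-\theta s)_+$ and $x_3=(s-\gamma)_+$. It remains to minimize the strictly convex function

$$\psi(s)=\tfrac12s^2+\beta((\delta-\theta s)_+)+\beta((s-\gamma)_+),\qquad s\ge0.$$

Note that $\theta\le1/9$ and $|\delta|\le1/27$.

If $\delta\le0$, then $\psi$ is increasing. If $\delta>0$ and $\gamma\le0$, then $\psi'_+(0)=1-\gamma-\theta(1+\delta)>0$. In both cases the minimizer is $0$.

If $\delta>0$ and $\gamma>0$, then (4.4) gives $\delta\ge\|p\|\gamma/\sqrt6>\theta\gamma$. Also $\gamma\le M_{11}\le\theta$. Hence

$$\psi'_-(\gamma)=\gamma-\theta(1+\delta-\theta\gamma)<0<\psi'_-(\gamma)+1=\psi'_+(\gamma),$$

and the minimizer is $\gamma$.

Thus $x_1=F_2(p)$, and $x_2,x_3$ are continuous piecewise polynomials as well. Theorem 4.2 gives the last assertion. ∎

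So in Corollary 3.3 it is essential that the Lipschitz property include the canonical perturbations. Lipschitz dependence on $p$ alone does not suffice.

We close with two limitations. The program in Theorem 3.2(b) is built from the smooth pieces of the solution, and may be much larger than the original problem. The theorem therefore identifies a class of functions and does not give an efficient reformulation. Also, we have not determined the least number of parameters for which the gap in Theorem 4.2 occurs.

## APPENDIX: CALCULUS OF MIN–MAX MAPS

Call a continuous map $L$ *piecewise affine* if finitely many nonempty polyhedra $\sigma$ cover the space, and $L$ agrees on each with an affine map $L_\sigma$. Write $\sigma=\{v\mid\ell_{\sigma j}(v)\le0\text{ for all }j\}$ with affine $\ell_{\sigma j}$, and put $\rho_\sigma=\max_j\{0,\ell_{\sigma j}\}$. The map $L-L_\sigma$ is Lipschitzian and vanishes on $\sigma$. Hoffman's theorem therefore gives

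$$\|L(v)-L_\sigma(v)\|\le K\rho_\sigma(v). \tag{A.1}$$

We use the observation that ended the proof of Theorem 2.2. Suppose there are finitely many $C^r$ maps $Y_\sigma$, and nonnegative finite maxima $\tau_\sigma$ of $C^r$ functions, such that

$$\|Y-Y_\sigma\|\le\tau_\sigma\ \text{ for all }\sigma,\qquad\min_\sigma\tau_\sigma=0. \tag{A.2}$$

Then $Y_i=\min_\sigma[(Y_\sigma)_i+\tau_\sigma]$, so $Y$ is min–max of class $C^r$. A similar penalization of the pieces is used for difference-of-convex representations in [12].

PROPOSITION A.1: *The min–max maps of class $C^r$ are locally exactly the compositions $L\circ g$, with $L$ piecewise affine and $g$ of class $C^r$. They are closed under composition, and hence under sums, products, maxima and minima.*

PROOF: Every min–max map has the form $L\circ g$ by definition.

Conversely, let $\Theta$ be $C^r$ near $L(g(p_0))$. The polyhedra containing $g(p_0)$ cover a neighborhood of that point. For these polyhedra, (A.1) shows that $Y=\Theta\circ L\circ g$ satisfies (A.2), with $Y_\sigma=\Theta\circ L_\sigma\circ g$ and $\tau_\sigma$ a multiple of $\rho_\sigma\circ g$. Thus $Y$ is min–max. Taking $\Theta$ to be the identity proves the first assertion.

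For a composition $L'\circ g'\circ L\circ g$, we can now write $g'\circ L\circ g=L''\circ g''$. Since $L'\circ L''$ is piecewise affine, the second assertion follows. ∎

Implicit-function theorems are known for Lipschitzian and for piecewise smooth equations [10], [18]. The smaller class of min–max maps is also preserved.

THEOREM A.2: *Let $F(x,p)\in\mathbb R^n$ be min–max of class $C^r$ near $(x_0,p_0)\in\mathbb R^n\times\mathbb R^k$, with $F(x_0,p_0)=0$. Suppose that near this point*

$$\|F(x,p)-F(x',p)\|\ge\alpha\|x-x'\|$$

*for some $\alpha>0$. Then $F(x,p)=0$ has a locally unique solution $X(p)$, and $X$ is min–max of class $C^r$.*

PROOF: The map $(x,p)\mapsto(F(x,p),p)$ is continuous and locally injective. By invariance of domain it is a local homeomorphism, so $X$ exists and is continuous.

Write $F=L\circ g$. The finitely many relatively closed sets $g^{-1}(\sigma)$ cover a neighborhood of $(x_0,p_0)$, so the closures of their interiors do too. Retain only those $\sigma$ for which this closure contains $(x_0,p_0)$. The retained sets still cover a neighborhood of that point.

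For a retained $\sigma$, the $C^r$ map $F_\sigma=L_\sigma\circ g$ vanishes at $(x_0,p_0)$. It satisfies $\|(F_\sigma)_xu\|\ge\alpha\|u\|$ on the interior of $g^{-1}(\sigma)$, and hence at $(x_0,p_0)$. Let $X_\sigma(p)$ be the locally unique $C^r$ solution of $F_\sigma=0$. By (A.1),

$$\|X(p)-X_\sigma(p)\|\le\alpha^{-1}\|F(X_\sigma(p),p)\|\le\alpha^{-1}K\rho_\sigma\big(g(X_\sigma(p),p)\big).$$

For each $p$ near $p_0$, some retained $\sigma$ contains $g(X(p),p)$. For that $\sigma$ we have $X(p)=X_\sigma(p)$, and the right side is zero. Thus (A.2) holds. ∎

By Theorem 3.2, the blocks of optimizers satisfying Robinson's conditions are therefore closed under composition and under the implicit operation of Theorem A.2.
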